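\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\CAT}{CAT}

\title{A Sharp Criterion for \texorpdfstring{$c$-concavity}{c-concavity} under an Upper Curvature Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a complete Riemannian manifold with sectional curvature at most $K$, we prove that a $C^2$ function is $c$-concave for the quadratic cost whenever it satisfies the pointwise Hessian inequality that is necessary in constant curvature $K$. Neither the injectivity radius, the diameter nor the growth of the function plays any role. For $K\ge0$ the function need only be locally semiconcave. In particular $\nabla^2f\le(1-\eps)g$ and $\sqrt K\,\|\nabla f\|_\infty\le\ell$ suffice, where $\ell\cot\ell=1-\eps$. This threshold is optimal, which answers a question of Glaudo. The same threshold works on proper geodesically complete metric spaces of curvature at most $K$.
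\end{abstract}

\section{Introduction}
In optimal transport with cost $c=\frac12d^2$, optimal maps come from potentials. By the theorems of Brenier~\cite{Brenier} on $\R^n$ and McCann~\cite{McCann} on compact manifolds, the optimal map issuing from an absolutely continuous measure is $\exp(-\nabla f)$, where $f$ is \emph{$c$-concave}, that is, an infimum of functions $c(\cdot,y_i)-a_i$. To certify that a given map of this form is optimal, one needs a way to recognize $c$-concave functions.

The definition is global, but on $\R^n$ it reduces to the pointwise inequality $\nabla^2f\le g$. On a compact manifold, Villani~\cite[Theorem 13.5]{Villani} showed that functions with small $C^2$ norm are $c$-concave. Glaudo~\cite{Glaudo} observed that $\nabla^2f\le g$ is not enough on the sphere, and obtained the following quantitative result.

\begin{theorem*}[Glaudo]
Let $(M,g)$ be compact, with sectional curvature at most $K\ge0$. There is $C_*>0$, depending on $K$, the diameter and the injectivity radius, with the following property. Every $f\in C^2(M)$ such that, for some $\eps>0$,
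\[
\nabla^2f\le(1-\eps)g,\qquad \|\nabla f\|_\infty\le\min\Big(\frac{\eps}{3K\diam(M)},\,C_*\Big),
\]
is $c$-concave.
\end{theorem*}

Glaudo asked whether the order $\|\nabla f\|_\infty=O(\eps)$ is optimal. We show that it is not, and we find the exact condition. For $k<\pi^2$ put
\[
\alpha(k)=\sqrt k\cot\sqrt k=1-\sum_{j\ge1}\frac{2k}{j^2\pi^2-k},
\]
so that $\alpha(0)=1$ and $\alpha(k)=\sqrt{-k}\coth\sqrt{-k}$ for $k<0$. For a tangent vector $p$ with $K|p|^2<\pi^2$, define the quadratic form
\[
H_K(p)(\xi,\xi)=|\xi^\parallel|^2+\alpha(K|p|^2)\,|\xi^\perp|^2,\qquad H_K(0)=g,
\]
where $\xi^\parallel$ and $\xi^\perp$ are the components of $\xi$ parallel and orthogonal to $p$. This is the Hessian of the cost at distance $|p|$ in the model space of curvature $K$.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $(M,g)$ be a complete Riemannian manifold with sectional curvature at most $K\in\R$. Let $f:M\to\R$ be locally semiconcave if $K\ge0$, and of class $C^2$ if $K<0$. If
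\begin{equation}\label{eq:hyp}
K|\nabla f|^2<\pi^2\qquad\text{and}\qquad\nabla^2f\le H_K(\nabla f)
\end{equation}
almost everywhere, then $f$ is $c$-concave. More precisely, for every $x\in M$ and every supergradient $p$ of $f$ at $x$,
\begin{equation}\label{eq:support}
f(z)\le f(x)+c\big(z,\exp_x(-p)\big)-\tfrac12|p|^2\qquad\text{for all }z\in M.
\end{equation}
If $M$ has constant curvature $K$, whatever its topology, the condition is also necessary for $c$-concavity.
\end{theorem}

To compare this with Glaudo's statement, for $\lambda\in[0,1]$ let $\ell(\lambda)\in[0,\frac\pi2]$ be the solution of $\ell\cot\ell=\lambda$. The function $\alpha$ is concave and decreasing, with $\alpha(\pi^2/4)=0$ and $\alpha'(0)=-\frac13$. Therefore
\begin{equation}\label{eq:ell}
\ell(1-\eps)\ge\tfrac\pi2\sqrt\eps,\qquad \ell(1-\eps)\sim\sqrt{3\eps}\quad\text{as }\eps\to0 .
\end{equation}
A continuous function is \emph{$\lambda$-concave} if $s\mapsto f(\gamma(s))-\frac\lambda2s^2$ is concave along every unit speed geodesic $\gamma$. For $C^2$ functions this means $\nabla^2f\le\lambda g$.

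\begin{corollary}\label{cor:uniform}
Let $M$ be complete, with sectional curvature at most $K>0$, and let $f$ be $\lambda$-concave, with $\lambda\in[0,1]$. Each of the following conditions implies that $f$ is $c$-concave:
\begin{enumerate}
\item[(a)] $\sqrt K\,\Lip(f)\le\ell(\lambda)$;
\item[(b)] $f$ is bounded and $2K\lambda\osc(f)\le\ell(\lambda)^2$;
\item[(c)] $M$ has finite diameter $D$ and $\lambda\le\arctan(\sqrt KD)/(\sqrt KD)$.
\end{enumerate}
\end{corollary}

Thus the admissible gradient has order $\sqrt\eps$, and neither $C_*$ nor the diameter is needed. In (c) the gradient is not restricted at all. In the last section we prove that (a) is optimal for every $\lambda\in(0,1]$, and that (c) is optimal whenever $\sqrt KD\ge\pi$. We also prove that (a) is asymptotically optimal, as $\lambda\to1$, on \emph{each} manifold whose sectional curvatures have supremum $K$.

Condition (a) makes sense without a smooth structure, and it remains sufficient there.

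\begin{theorem}[Singular Version]\label{thm:singular}
Let $X$ be a proper, geodesically complete geodesic space of curvature at most $K\ge0$ in the sense of Alexandrov. If $f:X\to\R$ is Lipschitz and $\lambda$-concave, with $\lambda\in[0,1]$ and $\sqrt K\,\Lip(f)\le\ell(\lambda)$, then $f$ is $c$-concave.
\end{theorem}

The proofs of Villani and Glaudo confine the minimizers of $c(\cdot,y)-f$ to a small ball on which this function is convex. This is how the injectivity radius enters. Rezende and Racani\`ere~\cite{RR} use a similar localization to compute $c$-transforms by gradient descent. On the round sphere they arrive at the bounds $|\nabla f|<r/2$ and $\|\nabla^2f\|<r\cot r$. Local-to-global principles for nonsmooth potentials are known under the Ma--Trudinger--Wang condition (see~\cite{Loeper,LT}), which we do not assume.

We follow instead the maps $\exp(-t\nabla f)$, $0\le t<1$. On a \emph{closed} manifold, the passage from local invertibility of such a map to global invertibility and $c$-concavity is familiar from the continuity method; see Delano\"e~\cite{Del08,Del15}. We do not claim that principle as new. We prove it on every complete manifold, with no assumption at infinity (Proposition~\ref{prop:tech}), by a local variant of the classical bound for the Riccati equation without conjugate points~\cite{Green}. Nonsmooth functions are then reached through the concavity of $H_K$, which is a property of the model sphere and not of $M$. Theorem~\ref{thm:singular} has a separate, metric proof.

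\section{Notations}
Manifolds are smooth, connected, complete, without boundary and of dimension at least $2$. The cost is always $c=\frac12d^2$, and functions are real valued.
\begin{itemize}
\item $B(x,r)$ and $\bar B(x,r)$ are the open and closed balls, $\Lip(f)$ is the Lipschitz constant, and $\osc(f)=\sup f-\inf f$.

\item A function is \emph{locally semiconcave} if, locally in charts, it is the sum of a concave function and a smooth one. It is then locally Lipschitz, and its set of supergradients $\partial^+f(x)$ is never empty. By Alexandrov's theorem it is twice differentiable almost everywhere, in the sense that it has a second order Taylor expansion. The singular part of its distributional Hessian is nonpositive. A $\lambda$-concave function is locally semiconcave, with $\nabla^2f\le\lambda g$ almost everywhere. See~\cite[Chapters 10 and 14]{Villani}.

\item If $f$ is twice differentiable at $x$, we write $T_t(x)=\gamma_x(t)=\exp_x(-t\nabla f(x))$. For a continuous, piecewise smooth vector field $W$ along $\gamma_x$ we set
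\[
Q^t_x(W)=\int_0^t\Big(|W'|^2-\langle R(W,\gamma_x')\gamma_x',W\rangle\Big)\,ds-\nabla^2f(W(0),W(0)).
\]
The associated symmetric bilinear form is $Q_x^t(V,W)$. We call $f$ \emph{stable at $x$} if $Q^1_x(W)\ge0$ whenever $W(1)=0$. This condition involves $f$ only through $\nabla f(x)$ and $\nabla^2f(x)$.

\item A metric space has \emph{curvature at most $K$} if each point is the centre of a $\CAT(K)$ ball. It is \emph{proper} if closed balls are compact. It is \emph{geodesically complete} if every nonconstant local geodesic extends to a local geodesic defined on $\R$. See~\cite{BH}.
\end{itemize}

\section{Main Theorem}
We first derive the Riemannian statements from the results of Section~\ref{sec:tech}.

\begin{proof}[Proof of the Main Theorem]
Suppose that $f$ is $C^2$ and satisfies \eqref{eq:hyp} everywhere. By Lemma~\ref{lem:comparison} it is stable at every point, so Proposition~\ref{prop:tech} gives \eqref{eq:support}. This covers the case $K<0$, where \eqref{eq:hyp} extends to all points by continuity.

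Let $K\ge0$. By Proposition~\ref{prop:smoothing} there are smooth functions $F_k$ which satisfy \eqref{eq:hyp} everywhere and converge to $f$ locally uniformly. Given $p\in\partial^+f(x)$, choose a smooth $\phi$ near $x$ such that $\nabla\phi(x)=p$ and $f-\phi$ has a strict local maximum at $x$. Then $F_k-\phi$ has local maximum points $x_k\to x$, and $\nabla F_k(x_k)=\nabla\phi(x_k)\to p$. Inequality \eqref{eq:support} for $F_k$ at $x_k$ passes to the limit.

Taking $z=x$ in \eqref{eq:support} shows that $d(x,\exp_x(-p))=|p|$. So \eqref{eq:support} is an equality at $z=x$, and $f$ is the infimum of the right-hand sides. Hence $f$ is $c$-concave. Necessity in constant curvature follows from Lemmas~\ref{lem:necessary} and~\ref{lem:comparison}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
Under (a) we have $H_K(\nabla f)\ge\alpha(\ell(\lambda)^2)g=\lambda g$ almost everywhere, so the Main Theorem applies.

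At a point of differentiability, $\lambda$-concavity along $s\mapsto\exp_x(-s\nabla f)$ gives
\[
-\osc(f)\le\big(-s+\tfrac\lambda2s^2\big)|\nabla f(x)|^2\qquad\text{for all }s>0 .
\]
Hence $\Lip(f)^2\le2\lambda\osc(f)$, and (b) implies (a).

If $M$ is compact, the same estimate along geodesics through a minimum point of $f$, where the gradient exists and vanishes, gives $\osc(f)\le\frac\lambda2D^2$. Thus $\Lip(f)\le\lambda D$. The increasing function $\lambda\mapsto\lambda\sqrt KD-\ell(\lambda)$ vanishes at $\lambda=\arctan(\sqrt KD)/(\sqrt KD)$. So (c) implies (a).
\end{proof}

\begin{remark}
Glaudo deduces his theorem from a technical criterion that requires $\nabla^2f\le(1-K\delta^2)g$ for a certain $\delta$ with $\|\nabla f\|_\infty\le\delta\le1/\sqrt K$. By \eqref{eq:ell}, that criterion is contained in (a). For $K=0$, the Main Theorem says that every $1$-concave function on a complete manifold of nonpositive curvature is $c$-concave.
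\end{remark}

\begin{remark}
Every real valued $c$-concave function is locally semiconcave~\cite{FG}. So in constant curvature $K\ge0$ the Main Theorem describes all of them.
\end{remark}

\begin{remark}
For $K<0$, the conclusion \eqref{eq:support} does not extend to semiconcave functions. On hyperbolic space, the minimum of two functions $c(\cdot,y_i)-a_i$ satisfies \eqref{eq:hyp} almost everywhere. The validity of \eqref{eq:support} for all their supergradients is Loeper's maximum principle, which fails in negative curvature~\cite{Loeper}. For such functions one can still use the theorem with $K=0$.
\end{remark}

\begin{corollary}[Optimality Condition]
Let $M$ and $f$ satisfy the assumptions of Theorem~\ref{thm:main}, including \eqref{eq:hyp}, and let $p(x)\in\partial^+f(x)$ be a Borel selection. For every probability measure $\mu$ with $\int|p|^2d\mu<\infty$, the map $T=\exp(-p)$ is optimal from $\mu$ to $T_\#\mu$, with cost $\frac12\int|p|^2d\mu$.
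\end{corollary}
\begin{proof}
We have seen that $c(x,Tx)=\frac12|p(x)|^2$. Thus \eqref{eq:support} reads $c(x,Tx)-f(x)\le c(z,Tx)-f(z)$. Summing along cycles shows that the graph of $T$ is $c$-cyclically monotone. For a continuous nonnegative cost, a plan of finite cost concentrated on such a set is optimal~\cite[Theorem 5.10]{Villani}.
\end{proof}

\section{Technical Propositions and Proofs}\label{sec:tech}
The first two lemmas are standard uses of the second variation formula.

\begin{lemma}\label{lem:necessary}
A continuous $c$-concave function is stable at every point where it is twice differentiable.
\end{lemma}
\begin{proof}
Let $x$ be such a point. Choose $y_i,a_i$ with $f\le c(\cdot,y_i)-a_i$ and $c(x,y_i)-a_i\to f(x)$. If $d(x,y_i)\ge1$, let $z_i$ be the point at distance $1$ from $x$ on a minimizing geodesic to $y_i$. Then
\[
f(z_i)\le c(x,y_i)-a_i-d(x,y_i)+\tfrac12 .
\]
Since $f$ is bounded on $\bar B(x,1)$, the sequence $(y_i)$ is bounded. If $y$ is a limit point, then $x$ minimizes $c(\cdot,y)-f$.

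Consequently a minimizing geodesic $\gamma:[0,1]\to M$ from $x$ to $y$ minimizes $\frac12\int_0^1|\sigma'|^2-f(\sigma(0))$ among all paths $\sigma$ ending at $y$. Consider the variations $\exp_\gamma(sW)$ with $W(1)=0$. The first order term in $s$ gives $\gamma'(0)=-\nabla f(x)$, and the second order term gives $Q_x^1(W)\ge0$.
\end{proof}

\begin{lemma}[Comparison]\label{lem:comparison}
Let $f$ be twice differentiable at $x$. If the sectional curvatures along $\gamma_x([0,1])$ are at most $K$ and \eqref{eq:hyp} holds at $x$, then $f$ is stable at $x$. If these curvatures are all equal to $K$, stability at $x$ implies \eqref{eq:hyp} at $x$.
\end{lemma}
\begin{proof}
For $k<\pi^2$ and a scalar function $w$ with $w(1)=0$, we have
\begin{equation}\label{eq:scalar}
\int_0^1(w'^2-kw^2)\ge\alpha(k)\,w(0)^2,
\end{equation}
with equality if $w''=-kw$. The equality case is an integration by parts. The general case follows by subtracting the solution with the same boundary values and using Wirtinger's inequality.

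Let $p=\nabla f(x)$. Write $W$ in a parallel orthonormal frame whose first vector is tangent to $\gamma_x$ (any parallel orthonormal frame if $p=0$). The integral in $Q_x^1(W)$ is at least
\[
\int_0^1w_1'^2+\sum_{i\ge2}\int_0^1\big(w_i'^2-K|p|^2w_i^2\big),
\]
with equality if the curvatures equal $K$. When $K|p|^2<\pi^2$, the minimum of this expression under the constraints $W(0)=\xi$, $W(1)=0$ is $H_K(p)(\xi,\xi)$, by \eqref{eq:scalar}. This proves both claims in that range.

Finally, suppose that the curvatures equal $K$, that $f$ is stable at $x$, and that $K|p|^2\ge\pi^2$. For a unit vector $\xi\perp p$, the extremals of \eqref{eq:scalar} give $\nabla^2f(\xi,\xi)\le\alpha(k)$ for every $k<\pi^2$. This is impossible, since $\alpha(k)\to-\infty$ as $k\uparrow\pi^2$.
\end{proof}

Now let $f\in C^2(M)$. For $\xi\in T_xM$, the field $J_\xi(s)=d_xT_s(\xi)$ is the Jacobi field along $\gamma_x$ with $J_\xi(0)=\xi$ and $J_\xi'(0)=-\nabla_\xi\nabla f$. Integrating by parts, we get for every $W$
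\begin{equation}\label{eq:parts}
Q_x^t(J_\xi,W)=\langle J_\xi'(t),W(t)\rangle .
\end{equation}
The next estimate replaces compactness. It grows only linearly in $|\nabla f(x)|$, and it involves the curvature only near the image point $T_t(x)$.

\begin{lemma}\label{lem:riccati}
Let $f\in C^2(M)$ be stable at $x$, and let $0<t<1$. Then $d_xT_t$ is invertible. Moreover, if $m=\min(t,1-t)$ and the sectional curvature is at least $-\kappa$ on $\bar B(T_t(x),1)$, with $\kappa\ge0$, then
\[
|J_\xi'(t)|\le\Big(\frac1m+\kappa\Big)\big(1+|\nabla f(x)|\big)\,|J_\xi(t)|\qquad\text{for all }\xi\in T_xM .
\]
\end{lemma}
\begin{proof}
Suppose that $J_\xi(t)=0$. Let $\bar J$ be equal to $J_\xi$ on $[0,t]$ and to $0$ on $[t,1]$. By \eqref{eq:parts}, $Q^1_x(\bar J)=0$. The form $Q^1_x$ is nonnegative on fields vanishing at $1$, so
\[
0=Q^1_x(\bar J,W)=\langle J_\xi'(t),W(t)\rangle
\]
for all such fields $W$. As $t<1$, this forces $J_\xi'(t)=0$. Hence $J_\xi\equiv0$ and $\xi=0$, so $d_xT_t$ is invertible.

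We may therefore define an endomorphism $S$ of $T_{T_t(x)}M$ by $SJ_\xi(t)=J'_\xi(t)$. It is symmetric by \eqref{eq:parts}. Fix a unit vector $\eta=J_\xi(t)$, and let $\eta(s)$ be its parallel transport along $\gamma_x$. Put $p=\nabla f(x)$ and
\[
h=\frac m{1+|p|},\qquad V(s)=\Big(1-\frac{|s-t|}h\Big)_+\eta(s).
\]
Then $V(0)=V(1)=0$, and $\gamma_x([t-h,t+h])\subseteq\bar B(T_t(x),1)$. On each of the intervals $[t-h,t]$ and $[t,t+h]$, the integral of $|V'|^2-\langle R(V,\gamma_x')\gamma_x',V\rangle$ is at most
\[
\frac1h+\kappa|p|^2h\le\Big(\frac1m+\kappa\Big)(1+|p|)=:A .
\]
We test stability with two fields and use \eqref{eq:parts}. The field equal to $V-J_\xi$ on $[0,t]$ and to $0$ on $[t,1]$ gives $0\le A-\langle S\eta,\eta\rangle$. The field equal to $J_\xi$ on $[0,t]$ and to $V$ on $[t,1]$ gives $0\le\langle S\eta,\eta\rangle+A$. Since $S$ is symmetric, $\|S\|\le A$.
\end{proof}

\begin{proposition}[Technical Version of the Main Theorem]\label{prop:tech}
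Let $M$ be any complete Riemannian manifold and let $f\in C^2(M)$. The following are equivalent:
\begin{enumerate}
\item $f$ is $c$-concave;
\item $f$ is stable at every point;
\item $T_t$ is a $C^1$ diffeomorphism of $M$ for every $t\in[0,1)$;
\item \eqref{eq:support} holds for every $x\in M$, with $p=\nabla f(x)$.
\end{enumerate}
\end{proposition}
\begin{proof}
The implication $1\Rightarrow2$ is Lemma~\ref{lem:necessary}. For $4\Rightarrow1$, note that \eqref{eq:support} must be an equality at $z=x$, because $d(x,\exp_x(-p))\le|p|$.

\medskip\noindent\textbf{Proof of $2\Rightarrow3$.}
Fix $t\in(0,1)$. By Lemma~\ref{lem:riccati}, $T_t$ is a local diffeomorphism. We claim that every $C^1$ path $y:[0,1]\to M$ can be lifted through $T_t$, starting from any preimage of $y(0)$. It is enough to show that a lift $x:[0,s_0)\to M$, with $s_0\le1$, has a limit at $s_0$.

Consider the $C^1$ vector field $P(s)=\gamma_{x(s)}'(t)$ along $y$. We have $|P(s)|=|\nabla f(x(s))|$. With $\xi=x'(s)$, we also have $y'(s)=J_\xi(t)$ and $\frac{DP}{ds}=J_\xi'(t)$. The closed $1$-neighbourhood of $y([0,1])$ is compact, so the curvature is bounded there. Lemma~\ref{lem:riccati} yields
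\[
\Big|\frac{DP}{ds}\Big|\le C(1+|P|)
\]
with $C$ independent of $s$. By Gronwall's lemma, $|P|$ is bounded. Since $d(x(s),y(s))\le t|P(s)|$, the lift stays in a compact set. On that set $(dT_t)^{-1}$ is bounded. Thus the lift is Lipschitz and has a limit at $s_0$, which proves the claim.

A local diffeomorphism between connected manifolds that lifts all $C^1$ paths is a covering map. This is the usual criterion behind Hadamard's global inversion theorem, obtained by lifting the radii of coordinate balls; see~\cite{GJ}. Now $T_t$ is homotopic to $T_0=\mathrm{id}$, so it is surjective on fundamental groups. The covering therefore has a single sheet.

\medskip\noindent\textbf{Proof of $3\Rightarrow4$.}
This is the classical argument for a field of extremals. The map $(t,x)\mapsto(t,T_t(x))$ is a $C^1$ diffeomorphism of $[0,1)\times M$. So the formula
\[
u(t,T_t(x))=\frac t2|\nabla f(x)|^2-f(x)
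\]
defines a $C^1$ function $u$. The function $s\mapsto\langle\gamma_x'(s),J_\xi(s)\rangle$ is affine, hence
\[
\langle\gamma_x'(t),J_\xi(t)\rangle=-\langle\nabla f,\xi\rangle+t\,\nabla^2f(\nabla f,\xi)=\langle\nabla u(t,T_t(x)),J_\xi(t)\rangle .
\]
It follows that $\nabla u(t,T_t(x))=\gamma_x'(t)$. Differentiating the definition of $u$ with respect to $t$ now gives $\partial_tu+\frac12|\nabla u|^2=0$.

Given $x,z\in M$ and $t\in(0,1)$, let $\sigma:[0,t]\to M$ be a minimizing geodesic from $z$ to $T_t(x)$. Then
\[
\frac d{ds}u(s,\sigma(s))=-\frac12|\nabla u|^2+\langle\nabla u,\sigma'\rangle\le\frac12|\sigma'|^2 .
\]
Integrating, we get $\frac t2|\nabla f(x)|^2-f(x)+f(z)\le\frac1t\,c(z,T_t(x))$. Letting $t\to1$ gives \eqref{eq:support}.
\end{proof}

We turn to nonsmooth functions. The next lemma expresses the nonnegative cross-curvature of the round sphere, a result of Kim and McCann~\cite{KM}. We include a short proof.

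\begin{lemma}\label{lem:concave}
If $K\ge0$, then for every $\xi$ the function $p\mapsto H_K(p)(\xi,\xi)$ is concave on the convex set $\{K|p|^2<\pi^2\}$.
\end{lemma}
\begin{proof}
The series for $\alpha$ gives
\[
H_K(p)(\xi,\xi)=|\xi|^2-2K\sum_{j\ge1}\frac{|p\wedge\xi|^2}{j^2\pi^2-K|p|^2}.
\]
The $j$-th fraction is the supremum, over all bivectors $\omega$, of $2\langle p\wedge\xi,\omega\rangle-(j^2\pi^2-K|p|^2)|\omega|^2$. Each of these functions of $p$ is convex.
\end{proof}

\begin{proposition}[Smoothing]\label{prop:smoothing}
Let $K\ge0$, and let $f$ be locally semiconcave and satisfy \eqref{eq:hyp} almost everywhere. For all $t\in(0,1)$ and $\delta>0$ there is $F\in C^\infty(M)$ which satisfies \eqref{eq:hyp} everywhere and is such that $|F-tf|\le\delta$.
\end{proposition}
\begin{proof}
We mollify in charts and glue by Richberg's method~\cite{Richberg}. See~\cite{HLP} for its use with general convex differential inequalities.

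Put $v=tf$. By Lemma~\ref{lem:concave}, $H_K(tp)\ge tH_K(p)+(1-t)g$. So, almost everywhere,
\[
K|\nabla v|^2\le t^2\pi^2,\qquad\nabla^2v\le H_K(\nabla v)-(1-t)g .
\]
Choose a locally finite family of open sets $U_i$, each relatively compact in a chart. Choose also functions $\chi_i\in C_c^\infty(U_i;[0,1])$ such that the sets $\{\chi_i=1\}$ cover $M$.

\medskip\noindent\textbf{Local step.}
In the chart containing $\bar U_i$, the Hessian inequality reads
\[
D^2v(y)\le G(y,Dv(y))-(1-t)g(y),\qquad G_{ab}(y,q)=H_K(q^\sharp)_{ab}+\Gamma^k_{ab}(y)q_k .
\]
The function $G$ is continuous on the open set $\Omega=\{(y,q):K|q|_y^2<\pi^2\}$ and concave in $q$. Let $\eps>0$ be small. For $x\in\bar U_i$ and almost every $y$ with $|y-x|\le\eps$, the pairs $(x,Dv(y))$ and $(y,Dv(y))$ lie in a fixed compact subset of $\Omega$ with convex fibres. By uniform continuity, for small $\eps$,
\[
D^2v(y)\le G(x,Dv(y))-\tfrac{1-t}2g(x).
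\]
Let $v_\eps$ be the mollification of $v$ at scale $\eps$. The singular part of $D^2v$ is nonpositive, so Jensen's inequality gives
\[
D^2v_\eps(x)\le G(x,Dv_\eps(x))-\tfrac{1-t}2g(x)\qquad\text{on }\bar U_i ,
\]
and $(x,Dv_\eps(x))$ lies in the same compact set. Hence there is $\delta_i\in(0,\delta/2)$ such that $v_\eps+\delta_i(1-2\chi_i)$ satisfies \eqref{eq:hyp} on $U_i$ for all small $\eps$. Fix such an $\eps$ with $|v_\eps-v|<\delta_i/4$ on $U_i$, and set $f_i=v_\eps+\delta_i(1-2\chi_i)$.

\medskip\noindent\textbf{Gluing.}
Let $\zeta_i$ be independent random variables with a smooth density supported in $[-\frac12,\frac12]$, and define
\[
F(x)=\mathbb E\Big[\min_{i:\,x\in U_i}\big(f_i(x)+\delta_i\zeta_i\big)\Big].
\]
Clearly $|F-v|\le\delta$. A term with $\chi_i(x)=1$ is smaller than $v(x)$, and there is always such a term. A term with $\chi_i(x)=0$ is larger than $v(x)$, so it never realizes the minimum.

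Near any point $x_0$ we may therefore take the minimum over the fixed finite set $I=\{i:x_0\in\supp\chi_i\}$. There $F=\Phi\big((f_i)_{i\in I}\big)$, where $\Phi$ is a mollification of the minimum function on $\R^I$. It is smooth and concave, and its partial derivatives $\theta_i$ are nonnegative with sum $1$. Thus $F$ is smooth and $\nabla F=\sum\theta_i\nabla f_i$, which gives $K|\nabla F|^2<\pi^2$. By Lemma~\ref{lem:concave},
\[
\nabla^2F\le\sum\theta_i\nabla^2f_i\le\sum\theta_iH_K(\nabla f_i)\le H_K(\nabla F).\qedhere
\]
\end{proof}

\section{Proof of the Singular Version}
In a singular space geodesics may branch, and the maps $T_t$ are not available. We work instead with the Hopf--Lax semigroup in small time steps, and track its semiconvexity constant. Convexity properties of this semigroup on manifolds are studied in~\cite{AF}, and subgradients of convex functions on $\CAT(K)$ spaces in~\cite{LLN}.

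\begin{lemma}\label{lem:quad}
Given $K\ge0$ and $\eta>0$, there is $r>0$ with the following property. Let $y_0,y_1,z_0,z_1$ be points of a $\CAT(K)$ space at mutual distances at most $r$, with $d(y_i,z_i)\le\rho$ for $i=0,1$. Let $y$ and $z$ be the midpoints of $[y_0,y_1]$ and $[z_0,z_1]$. Put $a=d(z_0,z_1)$, $b=d(y_0,y_1)$ and $m=\max(a,b)$. Then
\[
c(y,z)\le\frac{c(y_0,z_0)+c(y_1,z_1)}2-\frac{(a-b)^2-(1+\eta)K\rho^2m^2}8 .
\]
\end{lemma}
\begin{proof}
We use Reshetnyak's majorization theorem~\cite{Reshetnyak}. For every closed curve of length less than $2\pi/\sqrt K$ in a $\CAT(K)$ space, it provides a possibly degenerate convex region of the model surface of curvature $K$, and a $1$-Lipschitz map from this region to the space which sends the boundary onto the curve and preserves arclength.

Apply it to the quadrilateral $y_0y_1z_1z_0$. The region is a geodesic quadrilateral with the same side lengths, and midpoints of sides are sent to midpoints of sides. So it suffices to treat a quadrilateral of perimeter at most $4r$ in the model surface.

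There, parametrize the two sides as $y_s$ and $z_s$, $s\in[0,1]$, with constant speed, and let $h(s)=c(y_s,z_s)$. For fixed $s$, let $\gamma:[0,1]\to\mathbb M$ be the geodesic of the model surface $\mathbb M$ from $y_s$ to $z_s$. Let $J$ be the Jacobi field along $\gamma$ with boundary values $\dot y_s$ and $\dot z_s$, whose norms are $b$ and $a$. Then $\int|J'|^2\ge(a-b)^2$. The explicit form of Jacobi fields in constant curvature gives $|J|\le(1+o(1))m$, where $o(1)$ tends to $0$ with $r$, uniformly in the quadrilateral. By the second variation formula,
\[
h''=\int_0^1\big(|J'|^2-K|\gamma'\wedge J|^2\big)\ge(a-b)^2-(2+o(1))Km^2h .
\]
In particular $\max h\le\frac12\rho^2+\frac18(2+o(1))Km^2\max h$. Since $m\le r$, this gives $\max h\le(\frac12+o(1))\rho^2$. Hence $h''\ge(a-b)^2-(1+\eta)K\rho^2m^2$ for small $r$, and the midpoint inequality follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:singular}]
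We may assume $L=\Lip(f)>0$. Fix $x_0\in X$ and $t\in(0,1)$. We will find $y_t\in\bar B(x_0,L)$ such that $x_0$ minimizes $\frac1tc(\cdot,y_t)-f$. If $y$ is a limit point of $y_t$ as $t\to1$, then $x_0$ minimizes $c(\cdot,y)-f$. Since $x_0$ is arbitrary, this proves the theorem.

Let $N$ be large and $\tau=t/N$. Define
\[
v_0=-f,\qquad v_{j+1}(y)=\min_{z\in X}\Big(v_j(z)+\frac{c(z,y)}\tau\Big).
\]
If $v_j$ is $L$-Lipschitz, the minimum is attained by properness. Moving a minimizer $z$ towards $y$ shows that
\begin{equation}\label{eq:near}
d(z,y)\le L\tau .
\end{equation}
Using $z$ as a competitor at another point $y'$ gives $v_{j+1}(y')-v_{j+1}(y)\le Ld(y,y')+c(y,y')/\tau$. By subdividing geodesics, $v_{j+1}$ is $L$-Lipschitz too. So \eqref{eq:near} holds for all $j$.

By compactness and the comparison inequality (see~\cite[II.1.4]{BH}), there is $r_0>0$ such that the following holds for all $y\in\bar B(x_0,4L)$ and $r\le r_0$. The ball $\bar B(y,r)$ is convex and $\CAT(K)$, its local geodesics of length at most $r_0$ are minimizing, and $-c(\cdot,y)$ is $(-\frac12)$-concave on it. We take $2L\tau\le r_0$.

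\medskip\noindent\textbf{Step 1: semiconvexity.}
\emph{There is $C$ such that, for all large $N$ and all $j\le N$, the function $-v_j$ is $C$-concave on $\bar B(x_0,2L)$.}

Put $\ell=\ell(\lambda)$ and consider the equation
\[
\Lambda'=\Lambda^2+\kappa,\qquad\Lambda(0)=\lambda .
\]
For $\kappa=\ell^2$ the solution is $\ell\cot(\ell(1-s))$, to be read as $1/(1-s)$ if $\ell=0$. It is finite on $[0,1)$. So we can fix $\kappa>\ell^2\ge KL^2$ for which the solution exists on $[0,t]$. Fix also $\eta>0$ with $(1+\eta)KL^2\le\kappa$. Define
\[
\lambda_0=\lambda,\qquad\mu_j=\lambda_j+\kappa\tau,\qquad\lambda_{j+1}=\frac{\mu_j}{1-\tau\mu_j}.
\]
For bounded $\lambda_j$ we have $\lambda_{j+1}=\lambda_j+\tau(\lambda_j^2+\kappa)+O(\tau^2)$. This is a consistent one-step scheme for the equation, so it converges on $[0,t]$. In particular, for large $N$ we have $0\le\lambda_j\le C:=\Lambda(t)+1$ and $\tau\mu_j<1$ for all $j\le N$.

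We show by induction that $-v_j$ is $\lambda_j$-concave on $U_j=B(x_0,4L-2jL\tau)$, a set which contains $\bar B(x_0,2L)$. This is true for $j=0$. Take $y_0,y_1\in U_{j+1}$ with $d(y_0,y_1)\le L\tau$, and let $z_i$ be a minimizer in the definition of $v_{j+1}(y_i)$. By \eqref{eq:near}, the four points lie in the $\CAT(K)$ ball $\bar B(y_0,2L\tau)\subseteq U_j$. For large $N$, Lemma~\ref{lem:quad} applies with $\rho=L\tau$. In its notation, the inductive hypothesis gives
\begin{align*}
v_{j+1}(y)&\le v_j(z)+\frac{c(y,z)}\tau\\
&\le\frac{v_{j+1}(y_0)+v_{j+1}(y_1)}2+\frac18\Big(\lambda_ja^2+\kappa\tau m^2-\frac{(a-b)^2}\tau\Big).
\end{align*}
Since $a\le m$ and $|a-b|\ge m-b\ge0$, the last bracket is at most
\[
\mu_jm^2-\frac{(m-b)^2}\tau\le\frac{\mu_j}{1-\tau\mu_j}\,b^2=\lambda_{j+1}b^2 ,
\]
where we maximized over $m\in\R$. For a continuous function, this local midpoint inequality implies that $-v_{j+1}$ is $\lambda_{j+1}$-concave along every geodesic in $U_{j+1}$.

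From now on $N$ is fixed, and so large that also $2C\tau\le1$.

\medskip\noindent\textbf{Step 2: every point is a minimizer for one step.}
\emph{If $j<N$ and $d(x,x_0)\le jL\tau$, there is $y\in\bar B(x,L\tau)$ such that $v_{j+1}(y)=v_j(x)+c(x,y)/\tau$.}

For $\sigma\in(0,\tau)$, let $z_\sigma$ minimize $v_j+c(\cdot,x)/\sigma$. As in \eqref{eq:near}, $d(z_\sigma,x)\le L\sigma$. If $z_\sigma=x$, put $y_\sigma=x$. Otherwise extend the geodesic from $z_\sigma$ to $x$, beyond $x$, up to a point $y_\sigma$ with
\[
d(z_\sigma,y_\sigma)=\frac\tau\sigma\,d(z_\sigma,x)\le L\tau .
\]
In both cases $d(x,y_\sigma)\le L\tau$.

Consider a unit speed geodesic issuing from $z_\sigma$. By the first variation formula~\cite[II.3.6]{BH}, the functions $c(\cdot,x)/\sigma$ and $c(\cdot,y_\sigma)/\tau$ have the same initial derivative along it. Indeed both derivatives vanish if $z_\sigma=x$. Otherwise both equal $-\sigma^{-1}d(z_\sigma,x)\cos\theta$, where $\theta$ is the angle between the geodesic and $[z_\sigma,x]$. By the minimality of $z_\sigma$, the function
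\[
E=v_j+\frac{c(\cdot,y_\sigma)}\tau
\]
therefore has nonnegative initial derivative along every geodesic issuing from $z_\sigma$.

The convex ball $\bar B(y_\sigma,L\tau)$ contains $z_\sigma$ and lies in $\bar B(x_0,2L)$. By Step 1 and the inequality $2C\tau\le1$, the function $E$ is convex on this ball. By \eqref{eq:near}, the ball contains the global minimizers of $E$. Hence $z_\sigma$ is one of them. Now let $\sigma\to0$. Then $z_\sigma\to x$, and any limit point $y$ of $y_\sigma$ has the required property.

\medskip\noindent\textbf{Step 3: conclusion.}
Starting from $x_0$ and applying Step 2 repeatedly, we obtain points $x_1,\dots,x_N$ with $d(x_j,x_{j+1})\le L\tau$ and
\[
v_N(x_N)=-f(x_0)+\sum_{j<N}\frac{c(x_j,x_{j+1})}\tau\ge-f(x_0)+\frac{c(x_0,x_N)}t .
\]
On the other hand, given any $z\in X$, divide a minimizing geodesic from $z$ to $x_N$ into $N$ equal parts. This gives $v_N(x_N)\le-f(z)+c(z,x_N)/t$. So we can take $y_t=x_N$.
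\end{proof}

\section{Counterexamples beyond the Threshold}
We now construct functions that are not stable at one point, and hence are not $c$-concave by Lemma~\ref{lem:necessary}. As in Glaudo's example on the sphere~\cite{Glaudo}, we raise the Hessian at a point where the gradient does not vanish. Here we must also keep track of the size of the gradient.

\begin{lemma}\label{lem:bump}
Suppose that $q=c(o,\cdot)$ is smooth on $B(o,R)$ and satisfies $\nabla^2q\le\Lambda g$ there. Let $x\in B(o,R)$, $\mu>0$ and $\mu\Lambda<\lambda'<\lambda$. Then there is $f\in C_c^\infty(M)$ with
\[
\Lip(f)\le\mu R,\qquad\nabla^2f\le\lambda g,\qquad\nabla f(x)=\mu\nabla q(x),\qquad\nabla^2f(x)=\lambda'g .
\]
\end{lemma}
\begin{proof}
For $0<a<b$, let $\rho_{a,b}$ be a smooth concave function with $\rho_{a,b}'=1$ on $(-\infty,a]$ and $\rho_{a,b}=0$ on $[b,\infty)$. Choose $q(x)<a<b<R^2/2$ and put $h=\mu\rho_{a,b}(q)$. Then $|\nabla h|\le\mu\sqrt{2b}$ and $\nabla^2h\le\mu\Lambda g$ on $M$.

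The form $\lambda'g-\nabla^2h(x)$ is positive definite. Let $w$ be the homogeneous quadratic polynomial, in normal coordinates at $x$, with this Hessian. On a small neighbourhood $U$ of $x$ we have
\[
\nabla^2w\ge0,\qquad\nabla^2(h+w)\le\lambda g,\qquad|\nabla w|\le\mu(R-\sqrt{2b}).
\]
For small $\delta>0$, the function $\rho_{\delta,2\delta}(w)$ has compact support in $U$. Its Hessian is at most $\nabla^2w$, and it differs from $w$ by a constant near $x$. Extend it by zero and take $f=h+\rho_{\delta,2\delta}(w)$.
\end{proof}

\begin{proposition}[Sharpness on Every Manifold]\label{prop:every}
Suppose that some sectional curvature of $M$ is greater than $k\ge0$. Then for every sufficiently small $L>0$ there is $f\in C_c^\infty(M)$ which is not $c$-concave and satisfies
\[
\Lip(f)\le L,\qquad\nabla^2f\le\big(1-\tfrac13kL^2\big)g .
\]
\end{proposition}
\begin{proof}
Let $e,\xi\in T_xM$ be orthonormal vectors spanning a plane of curvature $k_1>k$. Fix $\theta\in(0,1)$ with $\theta^2k_1>k$. Along $s\mapsto\exp_x(-s\theta Le)$ consider the field $W(s)=(1-s)\xi(s)$, where $\xi(s)$ is parallel. For this field, the integral in the definition of $Q^1_x$ is
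\[
I=1-\tfrac13\theta^2k_1L^2+o(L^2).
\]
So, for small $L$, we can choose $\lambda'$ with $\max(I,\frac12)<\lambda'<\lambda:=1-\frac13kL^2$. Apply Lemma~\ref{lem:bump} with $o=\exp_x(-4\theta Le)$, $R=4L$, $\Lambda=2$ and $\mu=\frac14$. The resulting function has $\nabla f(x)=\theta Le$ and $Q^1_x(W)=I-\lambda'<0$.
\end{proof}

This gives the answer to Glaudo's question.

\begin{corollary}
Suppose that the supremum $K$ of the sectional curvatures of $M$ is positive and finite. Let $L_M(\eps)$ be the supremum of the numbers $L$ such that every $f\in C^2(M)$ with $\|\nabla f\|_\infty\le L$ and $\nabla^2f\le(1-\eps)g$ is $c$-concave. Then
\[
L_M(\eps)\sim\sqrt{3\eps/K}\qquad\text{as }\eps\to0 .
\]
\end{corollary}
\begin{proof}
The lower bound follows from Corollary~\ref{cor:uniform}(a) and \eqref{eq:ell}. For each $k\in(0,K)$, Proposition~\ref{prop:every} gives $L_M(\eps)\le\sqrt{3\eps/k}$ for small $\eps$.
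\end{proof}

\begin{remark}
The curvature assumption is necessary as well. Let $K\ge0$ and suppose that some sectional curvature of $M$ exceeds $K$. Apply Proposition~\ref{prop:every} with some $k>K$. For small $L$ we have $1-\frac13kL^2\le\alpha(KL^2)$, so the counterexample satisfies \eqref{eq:hyp}. Thus \eqref{eq:hyp} implies $c$-concavity on $M$ if and only if the sectional curvature of $M$ is at most $K$.
\end{remark}

It remains to show that the constants in Corollary~\ref{cor:uniform}(a) and (c) are exact also away from $\lambda=1$. By scaling we take $K=1$.

\begin{proposition}[Sharpness of the Constants]\label{prop:capsule}
Let $\lambda\in(0,1]$, $D\ge\pi$ and $L>0$ satisfy $\min(L,\lambda D)>\ell(\lambda)$. There are a closed surface of diameter $D$, with curvature in $[0,1]$, and a smooth function $f$ on it which is not $c$-concave and satisfies $\Lip(f)\le L$ and $\nabla^2f\le\lambda g$.
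\end{proposition}
\begin{proof}
Choose $\ell(\lambda)<b<a<\min(L,\lambda D,\frac\pi2)$. We use a sphere of revolution with metric $dr^2+\varphi(r)^2d\theta^2$, $0\le r\le D$, whose curvature lies in $[0,1]$ and equals $1$ where $r\ge D-a$. If $D=\pi$, the round sphere will do.

If $D>\pi$, we take a cylinder with two round caps, smoothed as follows. Fix $0<\eta<\min(\frac\pi2-a,\frac{D-\pi}2)$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\eta,\infty)$. Solve
\[
\varphi''(r)=-\chi(r-s)\varphi(r),\qquad\varphi(0)=0,\quad\varphi'(0)=1 .
\]
By Sturm comparison, $\varphi>0$ on $(0,\pi)$, and $\varphi'(\frac\pi2+\eta)$ is nonnegative for $s=\frac\pi2-\eta$ and nonpositive for $s=\frac\pi2$. So for some intermediate $s$ the function $\varphi$ is a positive constant on $[\frac\pi2+\eta,\frac D2]$. Reflect it about $r=\frac D2$.

The poles are at distance $D$. Any two points are joined, through one of the poles, by a path of length at most $D$. So the diameter is $D$. Let $o$ be the pole $r=0$. Since $\varphi$ is concave, $r\varphi'/\varphi\le1$. Hence $q=r^2/2$ satisfies $\nabla^2q\le g$ on $B(o,D)$.

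Put $\mu=b/D<\lambda$. Choose $x$ with $r(x)<D$ so close to $D$ that $\beta=\mu r(x)$ satisfies $\beta>\ell(\lambda)$ and $r(x)-\beta>D-a$. Then $\beta\cot\beta<\lambda$. Apply Lemma~\ref{lem:bump} with $R=D$, $\Lambda=1$ and
\[
\max(\mu,\beta\cot\beta)<\lambda'<\lambda .
\]
We get $\Lip(f)\le b<L$ and $|\nabla f(x)|=\beta$. The geodesic $\gamma_x([0,1])$ runs along a meridian and stays in the region of curvature $1$. Since $\nabla^2f(x)=\lambda'g$ with $\lambda'>\alpha(\beta^2)$, condition \eqref{eq:hyp} fails at $x$. By Lemmas~\ref{lem:comparison} and~\ref{lem:necessary}, $f$ is not $c$-concave.
\end{proof}

Taking $D$ large shows that (a) is optimal for every $\lambda\in(0,1]$. Taking $L$ large shows that (c) is optimal for every $D\ge\pi$.

\end{document}
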